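\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\asem}[1]{\llbracket #1\rrbracket^{\sharp}}
\newcommand{\isem}[1]{\llbracket #1\rrbracket^{\circ}}
\newcommand{\bd}[1]{\langle #1|}
\newcommand{\tri}[3]{[#1]\;#2\;[#3]}
\newcommand{\etri}[4]{[#1]\;#2\;[#3\,{:}\,#4]}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\er}{\mathsf{err}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\Test}{\mathsf{test}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\ud}{\triangleq}
\newcommand{\en}[1]{\widehat{#1}}
\newcommand{\LCK}{\mathrm{LCK}}
\newcommand{\LCIL}{\mathrm{LCIL}}
\newcommand{\rl}[3]{\dfrac{#1}{#2}\;\text{(#3)}}

\begin{document}
\title{Local Completeness Logic on Kleene Algebra with Tests:
A Short Proof via Enclosures}
\author{Claude}
\date{Autonomous unpublished manuscript}
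\titlerunning{Local Completeness Logic via Enclosures}
\institute{}
\maketitle

\begin{abstract}
Milanese and Ranzato interpreted Local Completeness Logic in Kleene algebras
with tests (KATs) having a backward diamond or a top element. Their main theorem
states that the logic is sound, and that with an infinitary rule it is complete
for programs whose atoms are globally complete. We give one short proof for both
classes of algebras, with and without erroneous termination. An assertion is
read as an enclosure, made of a concrete lower bound and an abstract upper
bound, and validity becomes a single Hoare-style inequality between enclosures.
KATs with top are assumed to be $*$-continuous, as in the original theorem. For
a backward diamond, tests are assumed to have countable joins. This suffices for
the soundness of the finitary rules. For the infinitary rule and for
completeness we also assume that the diamond of a star is the join of the
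iterated diamonds. The original proof uses this identity too. We show that it
does not follow from the stated axioms, and that both assertions fail in every
algebra that violates it.
\end{abstract}

\section{Introduction}

In Kleene algebra with tests (KAT)~\cite{Kozen97}, programs and assertions are
elements of one algebra, and the rules of propositional Hoare logic become
algebraic laws~\cite{Kozen00}. O'Hearn's incorrectness logic~\cite{OHearn20}
bounds strongest postconditions from below, and its algebraic treatment needs
more structure. M\"oller, O'Hearn and Hoare~\cite{MOH21} use a backward diamond
$\bd{a}p$ for this purpose, while Zhang, de Amorim and Gaboardi~\cite{ZAG22} use
a greatest element $\top$.

Local Completeness Logic (LCL), due to Bruni, Giacobazzi, Gori and
Ranzato~\cite{BGGR21,BGGR23}, gives bounds on both sides. Given an abstract
domain $A$~\cite{CC77}, a derivation of $\tri{p}{t}{q}$ certifies that the
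strongest postcondition of $t$ on $p$ lies between $q$ and its abstraction
$A(q)$, and that the abstract interpretation of $t$ returns exactly this
abstraction. Milanese and Ranzato~\cite{MR22} carried LCL over to KATs with a
backward diamond (bdKATs) and to KATs with top (TopKATs), and added erroneous
termination to both versions. Their main result is that these four logics are
sound, and that with an infinitary rule (limit) they are complete when the
atomic commands are globally complete.

\paragraph{\textbf{The Problem.}}
For bdKATs, the proof in~\cite{MR22} has four inductions on programs. They show
that the abstract semantics is monotone, that it is sound, that global
completeness propagates from atoms to programs, and that strongest
postconditions are derivable. An induction on derivations then checks, for each
rule, a concrete inequality and an abstract equation. The development is adapted
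three more times for the other logics. Its soundness argument goes back
to~\cite{BGGR21}, and we know of no shorter proof of the theorem. We ask how
much of this work is needed.

\paragraph{\textbf{Contributions.}}
We pair an assertion with its abstraction, $\en p=(p,\alpha(p))$, and let a
program $t$ act on pairs by a map $F_t$ that is concrete on the left and
abstract on the right. Once the order of the left component is reversed,
\[
 \tri{p}{t}{q}\text{ is valid}\quad\Longleftrightarrow\quad
 F_t\,\en p\sqsubseteq\en q .
\]
The resulting proof is simpler in the following respects.
\begin{itemize}
\item Five of the seven rules are checked for both bounds at once, as in Hoare
logic. In particular, (relax) is Hoare's rule of consequence.
\item Completeness is proved without the abstract semantics, so the propagation
of global completeness is not needed.
\item The argument is given once (Section~\ref{sec:core}). The two classes of
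KATs are instances of it (Section~\ref{sec:kat}). Erroneous termination costs a
translation of programs and two more cases in one induction
(Section~\ref{sec:err}).
\end{itemize}

The statement for bdKATs needs one correction. The proof in~\cite{MR22} relies
throughout on the \emph{star law}
\begin{equation}\label{star}\tag{$\star$}
 \bd{a^*}p=\textstyle\bigvee_{n\in\Nat}\bd{a}^n p ,
\end{equation}
which is asserted there, with a reference to~\cite{MOH21}, for every bdKAT whose
tests have countable joins. The law holds if such an algebra is $*$-continuous
or also has forward modalities, but we show that it can fail otherwise. We
prove the soundness of the finitary rules without it, by one further short
induction. We assume it for the soundness of (limit) and for completeness, and
we show that each of these two assertions implies it (Section~\ref{sec:star}).
Each part of the theorem is thus proved for all the algebras of~\cite{MR22} in
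which it is true.

\paragraph{\textbf{Related Work.}}
The chain of inequalities in Lemma~\ref{lem:valid} appears in the soundness
proof of~\cite{MR22}, which follows~\cite{BGGR21}. There it deduces one equation
of validity from the other, while here it replaces both by an inequality.
Proving completeness by deriving the strongest postcondition and then relaxing
it is also the plan of~\cite{MR22}. Pairs ordered with one component reversed
come from the theory of bilattices~\cite{Ginsberg88,Fitting91}. Baldan et
al.~\cite{BBRR26} obtain incorrectness logic from a Hoare-style logic by
reversing the order and interpreting choice by an operation other than the
lattice join, as happens in our left component. The calculations with diamonds
are standard in modal Kleene algebra~\cite{DMS06,MS06}.

\section{Background on Local Completeness Logic in KAT}\label{sec:back}

A \emph{KAT} is an idempotent semiring $(K,+,\cdot,0,1)$, ordered by
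$a\le b\Leftrightarrow a+b=b$, with a Boolean subalgebra
$(\Test(K),+,\cdot,\lnot,0,1)$ and an operation $^*$ such that
\begin{align*}
 1+aa^*&\le a^*, & b+ac\le c&\Rightarrow a^*b\le c,\\
 1+a^*a&\le a^*, & b+ca\le c&\Rightarrow ba^*\le c.
\end{align*}
It is \emph{countably-test-complete} (CTC) if countable sets of tests have least
upper bounds (lubs) in $\Test(K)$, and \emph{$*$-continuous} if
$ab^*c=\bigvee_n ab^nc$ for all $a,b,c$. A \emph{TopKAT$^*$} is a $*$-continuous
KAT with a greatest element $\top$. A \emph{bdKAT} is a KAT with maps
$\bd a:\Test(K)\to\Test(K)$, for $a\in K$, such that
\[
 \text{(bd1)}\quad \bd ap\le q\Leftrightarrow pa\le aq,
 \qquad\qquad
 \text{(bd2)}\quad \bd{ab}p=\bd b(\bd ap).
\]

Programs are the terms $t::=\ta\mid t+t\mid t\cdot t\mid t^*$, where the
\emph{atoms} $\ta$ are primitive actions and tests, including $\mathtt 0$ and
$\mathtt 1$. An evaluation $u$ of the atoms in $K$ is extended homomorphically
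to terms. The following table gives a common notation to the two settings
of~\cite{MR22}.
\begin{center}
\renewcommand{\arraystretch}{1.2}\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|l|l}
 & CTC bdKAT & TopKAT$^*$\\\hline
set $P$ of assertions & $\Test(K)$ & $K$\\
$p\preceq q$ & $p\le q$ & $\top p\le\top q$\\
$\sem tp$ & $\bd{u(t)}p$ & $p\,u(t)$\\
$\bigvee_n p_n$ & lub in $\Test(K)$ & lub in $K$, defined only if it exists\\
 & & and $\top\bigvee_n p_n$ is the lub of the $\top p_n$
\end{tabular}
\end{center}

An \emph{abstract domain} is a poset $A$ with countable lubs, written $+$ and
$\bigvee$, and a Galois insertion $(\alpha,\gamma)$ of $A$ into $\Test(K)$ or
into $\{\top a\mid a\in K\}$, respectively. In the second case we abbreviate
$\alpha(\top p)$ to $\alpha(p)$, and we note that $\top\gamma(x)=\gamma(x)$
because $\top\top=\top$. Hence, in both cases,
\begin{equation}\label{gc}
 \alpha(p)\le x\ \Leftrightarrow\ p\preceq\gamma(x)
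 \qquad(p\in P,\ x\in A).
\end{equation}
As usual, \eqref{gc} implies that $\alpha$ and $\gamma$ are monotone, that
$\alpha$ preserves lubs, and that $p\preceq A(p)\ud\gamma(\alpha(p))$. The
abstract semantics is
\begin{align*}
 \asem\ta x&\ud\alpha(\sem\ta\gamma(x)), &
 \asem{t_1+t_2}x&\ud\asem{t_1}x+\asem{t_2}x,\\
 \asem{t_1\cdot t_2}x&\ud\asem{t_2}(\asem{t_1}x), &
 \asem{t^*}x&\ud\textstyle\bigvee_n(\asem t)^nx.
\end{align*}
An atom $\ta$ is \emph{locally complete} on $p$, written $\mathbb C_p(\ta)$, if
$\alpha(\sem\ta A(p))=\alpha(\sem\ta p)$. It is \emph{globally complete} if this
holds for all $p\in P$.

\begin{definition}[Validity]
A triple $\tri ptq$, with $p,q\in P$, is \emph{valid} if $q\preceq\sem tp$ and
$\asem t\alpha(p)=\alpha(q)=\alpha(\sem tp)$.
\end{definition}

\begin{figure}[t]
\begin{gather*}
\rl{\mathbb C_p(\ta)}{\tri p\ta{\sem\ta p}}{transfer}\qquad
\rl{\tri p{t_1}r\quad\tri r{t_2}q}{\tri p{t_1\cdot t_2}q}{seq}\\[5pt]
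\rl{p'\preceq p\preceq A(p')\qquad\tri{p'}t{q'}\qquad q\preceq q'\preceq A(q)}
   {\tri ptq}{relax}\\[5pt]
\rl{\tri p{t_1}{q_1}\quad\tri p{t_2}{q_2}}{\tri p{t_1+t_2}{q_1+q_2}}{join}\qquad
\rl{\forall n\in\Nat.\ \tri{p_n}t{p_{n+1}}}
   {\tri{p_0}{t^*}{\bigvee_np_n}}{limit}\\[5pt]
\rl{\tri ptr\quad\tri{p+r}{t^*}q}{\tri p{t^*}q}{rec}\qquad
\rl{\tri ptq\quad q\preceq A(p)}{\tri p{t^*}{p+q}}{iterate}
\end{gather*}
\caption{Proof system $\LCK_A$. Rule (limit) applies when $\bigvee_np_n$ is
defined.}\label{fig:rules}
\end{figure}

Read through the table, Figure~\ref{fig:rules} gives the systems called $\LCK_A$
and $\mathrm{LCTK}_A$ in~\cite{MR22}, each extended with
(limit).\footnote{Figure~1 of the arXiv version of~\cite{MR22} has $A(q')$ for
$A(q)$ in (relax). This is a misprint: its soundness proof and its other three
systems use $A(q)$.} We write $\LCK_A$ for both.

\begin{theorem}[Main Theorem]\label{thm:main}
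Let $K$ be a CTC bdKAT or a TopKAT$^*$, and let $A$ be an abstract domain.
\begin{enumerate}
\item[\rm(i)] Every triple derivable in $\LCK_A$ without {\rm(limit)} is valid.
\end{enumerate}
In the bdKAT case, assume also that $K$ satisfies~\eqref{star}. Then:
\begin{enumerate}
\item[\rm(ii)] Every triple derivable in $\LCK_A$ is valid.
\item[\rm(iii)] If the atoms of $t$ are globally complete, every valid triple
$\tri ptq$ is derivable in $\LCK_A$.
\end{enumerate}
\end{theorem}

\section{Local Completeness Logic on Enclosures}\label{sec:core}

We first list the properties of the concrete semantics that the proof uses.

\begin{definition}[Frame]
A \emph{frame} is a preordered set $(P,\preceq)$ with a binary operation $+$, a
partial operation $\bigvee$ on sequences, and maps $\sem t:P\to P$, such that:
\begin{enumerate}
\item[\rm(F1)] $p+q$ is a lub of $p$ and $q$, and $\bigvee_np_n$, if defined, is
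a lub of the $p_n$;
\item[\rm(F2)] $\sem t$ is monotone and $\sem t(p+q)=\sem tp+\sem tq$;
\item[\rm(F3)] $\sem{t_1+t_2}p=\sem{t_1}p+\sem{t_2}p$ and
$\sem{t_1\cdot t_2}p=\sem{t_2}(\sem{t_1}p)$, while $\bigvee_n\sem t^np$ is
defined and equals $\sem{t^*}p$.
\end{enumerate}
\end{definition}

In this section we fix a frame, a poset $A$ with countable lubs, and maps
$\alpha,\gamma$ satisfying~\eqref{gc}. The abstract semantics, validity and
$\LCK_A$ are defined as above.

\subsection{Enclosures}

An \emph{enclosure} is a pair $(p,x)\in P\times A$, which stands for the
assertions between $p$ and $\gamma(x)$. It is \emph{proper} if $\alpha(p)\le x$.
Define
\begin{gather*}
 (p,x)\sqsubseteq(q,y)\ \Leftrightarrow\ q\preceq p\text{ and }x\le y,\\
 \en p\ud(p,\alpha(p)),\qquad\qquad F_t(p,x)\ud(\sem tp,\asem tx).
\end{gather*}
Thus $\sqsubseteq$ is a preorder in which wider enclosures are larger.
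\emph{Sums} $E+E'$ and $\bigvee_nE_n$ of enclosures are taken componentwise;
they are not lubs for $\sqsubseteq$. The two components of $F_t$ obey the same
recursive clauses, so
\begin{equation}\label{F}
 F_{t_1+t_2}E=F_{t_1}E+F_{t_2}E,\quad
 F_{t_1\cdot t_2}E=F_{t_2}F_{t_1}E,\quad
 F_{t^*}E=\textstyle\bigvee_nF_t^nE .
\end{equation}
Since lubs are monotone and $\alpha$ preserves them, the following facts hold
for binary sums and for all countable sums that are defined.
\begin{enumerate}
\item[(S1)] If $E_n\sqsubseteq E'_n$ for all $n$, then
$\bigvee_nE_n\sqsubseteq\bigvee_nE'_n$.
\item[(S2)] If $p=\bigvee_np_n$, then $\en p=\bigvee_n\en{p_n}$.
\item[(S3)] A sum of proper enclosures is proper.
\end{enumerate}

\begin{lemma}\label{lem:mono}
Each $F_t$ is $\sqsubseteq$-monotone and preserves properness.
\end{lemma}
\begin{proof}
For an atom, $\sem\ta$ and $\asem\ta=\alpha\circ\sem\ta\circ\gamma$ are
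monotone. If $\alpha(p)\le x$, then $p\preceq\gamma(x)$, so
$\alpha(\sem\ta p)\le\asem\ta x$. The maps with both properties include the
identity and are closed under composition and, by (S1) and (S3), under pointwise
sums. The claim follows from~\eqref{F} by induction on $t$. \qed
\end{proof}

\begin{lemma}\label{lem:valid}
A triple $\tri ptq$ is valid iff $F_t\,\en p\sqsubseteq\en q$.
\end{lemma}
\begin{proof}
The inequality says that $q\preceq\sem tp$ and $\asem t\alpha(p)\le\alpha(q)$,
so it follows from validity. Conversely, since $F_t\,\en p$ is proper, it gives
$\alpha(q)\le\alpha(\sem tp)\le\asem t\alpha(p)\le\alpha(q)$. \qed
\end{proof}

\subsection{Logical Soundness and Completeness}

\begin{theorem}[Logical Soundness]\label{thm:sound}
In a frame, every triple derivable in $\LCK_A$ is valid.
\end{theorem}
\begin{proof}
We check that each rule preserves the inequality of Lemma~\ref{lem:valid}.

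\smallskip\noindent
(transfer): The premise says that $F_\ta\,\en p=\en q$ for $q=\sem\ta p$.

\smallskip\noindent
(relax): By~\eqref{gc}, the side conditions say that $\en p\sqsubseteq\en{p'}$
and $\en{q'}\sqsubseteq\en q$. Hence
$F_t\,\en p\sqsubseteq F_t\,\en{p'}\sqsubseteq\en{q'}\sqsubseteq\en q$.

\smallskip\noindent
(seq): $F_{t_2}F_{t_1}\en p\sqsubseteq F_{t_2}\en r\sqsubseteq\en q$.

\smallskip\noindent
(join): $F_{t_1}\en p+F_{t_2}\en p\sqsubseteq\en{q_1}+\en{q_2}=\en{q_1+q_2}$, by
(S1) and (S2).

\smallskip\noindent
(limit): Chaining the first $n$ premises gives
$F_t^n\,\en{p_0}\sqsubseteq\en{p_n}$. Sum over $n$, using (S1) and (S2).

\smallskip\noindent
(rec): It suffices to show $F_{t^*}\en p\sqsubseteq F_{t^*}\en{p+r}$. The right
components compare by monotonicity. On the left, $r\preceq\sem tp$ and (F2) give
$\sem t^n(p+r)\preceq\sem t^np+\sem t^{n+1}p\preceq\sem{t^*}p$ for all $n$, so
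$\sem{t^*}(p+r)\preceq\sem{t^*}p$.

\smallskip\noindent
(iterate): On the left, $p+q\preceq p+\sem tp\preceq\sem{t^*}p$. On the right,
$\asem t\alpha(p)\le\alpha(q)\le\alpha(p)$, so by monotonicity
$(\asem t)^n\alpha(p)\le\alpha(p)\le\alpha(p+q)$ for all $n$. \qed
\end{proof}

\begin{theorem}[Logical Completeness]\label{thm:compl}
In a frame, if the atoms of $t$ are globally complete, then every valid triple
$\tri ptq$ is derivable in $\LCK_A$.
\end{theorem}
\begin{proof}
We derive $\tri pt{\sem tp}$ for all $p$, by induction on $t$. For an atom use
(transfer). By (F3), the other cases follow from (join), from (seq) with
$r=\sem{t_1}p$, and, for $t_0^*$, from (limit) with $p_n=\sem{t_0}^np$. If
$\tri ptq$ is valid, then $q\preceq\sem tp\preceq A(q)$ by~\eqref{gc}, and
(relax) with $p'=p$ and $q'=\sem tp$ derives it. \qed
\end{proof}

\section{Local Completeness Logic in TopKAT and bdKAT}\label{sec:kat}

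\subsection{KATs as Frames}

\begin{lemma}\label{lem:frames}
With the notation of Section~\ref{sec:back}, every TopKAT$^*$ is a frame, and so
is every CTC bdKAT satisfying~\eqref{star}.
\end{lemma}
\begin{proof}
In a TopKAT$^*$, (F1) holds because $\top$ distributes over $+$ and, by
definition, over $\bigvee$. Condition (F2) and the first two clauses of (F3)
follow from the semiring laws. By $*$-continuity, $pa^*$ is the lub of the
$pa^n$ and $\top pa^*$ is the lub of the $\top pa^n$, which is the last clause.

In a CTC bdKAT, (F1) is immediate. If $pa\le aq$ then
$pa\lnot q\le aq\lnot q=0$, and if $pa\lnot q=0$ then $pa=paq\le aq$. So (bd1)
reads
\begin{equation}\label{zero}
 \bd ap\le q\ \Leftrightarrow\ pa\lnot q=0 .
\end{equation}
A sum is $0$ iff both summands are. Hence~\eqref{zero} shows that $\bd ap$
preserves $+$ in each of $a$ and $p$, and so is monotone in each. It also shows
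that $\bd1p=p$. With (bd2) and~\eqref{star}, this gives (F2) and (F3). \qed
\end{proof}

Theorems~\ref{thm:sound} and~\ref{thm:compl} now yield all of
Theorem~\ref{thm:main}, except part~(i) for bdKATs that violate~\eqref{star}.

\subsection{The Finitary Rules without the Star Law}

Let $K$ be any CTC bdKAT. Equivalence~\eqref{zero} and its consequences did not
use~\eqref{star}. From $a^n\le a^*$ and star induction we also get
\begin{equation}\label{ind}
 \bd a^np\le\bd{a^*}p,\qquad\qquad
 \bd as\le s\ \Rightarrow\ \bd{a^*}s\le s .
\end{equation}
Indeed, $sa\le as$ gives $s+(a^*s)a\le(1+a^*a)s\le a^*s$, and so $sa^*\le a^*s$.

\begin{proof}[of Theorem~\ref{thm:main}(i) for bdKATs]
Let $\isem\ta\ud\sem\ta$ on atoms, and extend $\isem\cdot$ to terms by the
clauses of (F3). Preservation of $+$ is inherited by compositions and pointwise
lubs, so this defines a frame. The rules and the abstract semantics are
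unchanged, since they use the concrete semantics only on atoms. By
Theorem~\ref{thm:sound}, every derivable triple $\tri ptq$ satisfies
\begin{equation}\label{circ}
 q\le\isem tp\qquad\text{and}\qquad\asem t\alpha(p)=\alpha(q).
\end{equation}
By induction on $t$, using the first half of~\eqref{ind} for the star,
$\isem tp\le\sem tp$. So $q\le\sem tp$, and it remains to prove
$\sem tp\le A(q)$. We check that every rule except (limit) preserves the
stronger property $\sem tA(p)\le A(q)$.

For (transfer) this follows from the premise and~\eqref{gc}. Rule (seq) composes
two such inequalities. For (relax) use $A(p)\le A(p')$ and $A(q')\le A(q)$. For
(join) use $A(q_1)+A(q_2)\le A(q_1+q_2)$, and for (rec) use $A(p)\le A(p+r)$.
For (iterate) we have $\sem tA(p)\le A(q)\le A(p)$, so~\eqref{ind} gives
$\sem{t^*}A(p)\le A(p)\le A(p+q)$. \qed
\end{proof}

\section{Incorrectness Logic in TopKAT and bdKAT}\label{sec:err}

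To model erroneous termination, \cite{MR22} follows~\cite{MOH21} and evaluates
an atom $\ta$ as a pair of elements of $K$. We regard these as the values of two
ordinary atoms $\ta^\ok$ and $\ta^\er$. For $\epsilon\in\{\ok,\er\}$, translate
terms by $(t_1+t_2)^\epsilon\ud t_1^\epsilon+t_2^\epsilon$ and
\begin{align*}
 (t_1\cdot t_2)^\ok&\ud t_1^\ok\cdot t_2^\ok, &
 (t_1\cdot t_2)^\er&\ud t_1^\er+t_1^\ok\cdot t_2^\er,\\
 (t^*)^\ok&\ud(t^\ok)^*, &
 (t^*)^\er&\ud(t^\ok)^*\cdot t^\er .
\end{align*}
These are the clauses by which~\cite{MR22} defines the $\epsilon$-components of
both the interpretation and the abstract semantics of $t$. So
$\etri pt\epsilon q$ is valid in the sense of~\cite{MR22} exactly when
$\tri p{t^\epsilon}q$ is valid. A triple with two postconditions abbreviates two
such triples.

The system $\LCIL_A$, called $\mathrm{LCTIL}_A$ for TopKATs, has (relax) and
(join) for each $\epsilon$, (seq) and (limit) for $\ok$, and the rules
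\begin{gather*}
\rl{\mathbb C_p(\ta^\ok)\qquad\mathbb C_p(\ta^\er)}
   {\etri p\ta\epsilon{\sem{\ta^\epsilon}p}}{transfer}\qquad
\rl{\etri p{t^*}\ok q\quad\etri qt\er r}{\etri p{t^*}\er r}{rec-err}\\[5pt]
\rl{\etri p{t_1}\ok q\qquad\etri p{t_1}\er r\qquad\etri q{t_2}\er s}
   {\etri p{t_1\cdot t_2}\er{r+s}}{seq-err}
\end{gather*}

\begin{theorem}[Logical Soundness and Completeness of $\LCIL_A$]\label{thm:err}
Let $K$ be a TopKAT$^*$, or a CTC bdKAT satisfying~\eqref{star}. Every triple
derivable in $\LCIL_A$ is valid. If $\ta^\ok$ and $\ta^\er$ are globally
complete for each atom $\ta$ of $t$, then every valid triple
$\etri pt\epsilon q$ is derivable in $\LCIL_A$.
\end{theorem}
\begin{proof}
The translation turns (rec-err) into (seq), (seq-err) into (seq) followed by
(join), and every other rule into its namesake. So soundness follows from
Theorem~\ref{thm:sound}.

For completeness, run the induction of Theorem~\ref{thm:compl} on the triples
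$\etri pt\epsilon{\sem{t^\epsilon}p}$, treating $\ok$ before $\er$ for each
term. The two new cases are $\er$ for $t_1\cdot t_2$, which is (seq-err) with
$q=\sem{t_1^\ok}p$, and $\er$ for $t_0^*$, which is (rec-err) with
$q=\sem{(t_0^*)^\ok}p$. Conclude by (relax) as before. \qed
\end{proof}

\subsection{Relationship with Incorrectness Logic}

For the one-element domain $A_{tr}$, all side conditions that mention the
abstraction hold, and validity means $q\preceq\sem{t^\epsilon}p$. The algebraic
incorrectness logic IL of~\cite{MR22} has the rules (transfer), (relax) and
(limit) of $\LCIL_{A_{tr}}$, the axioms $\etri pt\epsilon0$ and
$\etri p{t^*}\ok p$, and the rules
\begin{gather*}
\rl{\etri{p_1}t\epsilon{q_1}\quad\etri{p_2}t\epsilon{q_2}}
   {\etri{p_1+p_2}t\epsilon{q_1+q_2}}{a}\qquad
\rl{\etri p{t_1}\ok r\quad\etri r{t_2}\epsilon q}
   {\etri p{t_1\cdot t_2}\epsilon q}{b}\\[5pt]
\rl{\etri p{t_i}\epsilon q}{\etri p{t_1+t_2}\epsilon q}{c}\qquad
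\rl{\etri p{t_1}\er q}{\etri p{t_1\cdot t_2}\er q}{d}\qquad
\rl{\etri p{t^*\cdot t}\epsilon q}{\etri p{t^*}\epsilon q}{e}
\end{gather*}

\begin{corollary}
For $K$ as in Theorem~\ref{thm:err}, both {\rm IL} and $\LCIL_{A_{tr}}$ derive
exactly the triples $\etri pt\epsilon q$ with $q\preceq\sem{t^\epsilon}p$.
\end{corollary}
\begin{proof}
The axioms are valid, and rules (a)--(d) preserve validity, by (F1)--(F3). So
does (e), since $u((t^*\cdot t)^\epsilon)\le u((t^*)^\epsilon)$. Hence IL is
sound, and by Theorem~\ref{thm:err} its triples are derivable in
$\LCIL_{A_{tr}}$. Conversely, IL simulates (seq) by (b), (join) by (c) and (a),
(seq-err) by (d), (b) and (a), and (rec-err) by (b) and (e). \qed
\end{proof}

\section{The Star Law}\label{sec:star}

This section is not part of the proof of Theorem~\ref{thm:main}. It shows
that~\eqref{star} holds in the usual models and cannot be removed from the
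theorem.

\begin{proposition}\label{prop:suff}
A CTC bdKAT satisfies~\eqref{star} if it is $*$-continuous, or if it has forward
boxes, that is, maps $|a]$ on tests with $\bd ap\le q\Leftrightarrow p\le|a]q$.
\end{proposition}
\begin{proof}
In the first case, $pa^*\lnot q=0$ iff $pa^n\lnot q=0$ for all $n$,
and~\eqref{zero} applies. In the second, let $s=\bigvee_n\bd a^np$. From
$\bd a^{n+1}p\le s$ we get $\bd a^np\le|a]s$ for all $n$. So $s\le|a]s$, that
is, $\bd as\le s$. By~\eqref{ind}, $s\le\bd{a^*}p\le\bd{a^*}s\le s$. \qed
\end{proof}

Relational and guarded-string KATs are $*$-continuous, and the modal Kleene
algebras of~\cite{MS06} have forward boxes.

\begin{proposition}
If a CTC bdKAT violates~\eqref{star}, then each of {\rm(ii)} and {\rm(iii)} in
Theorem~\ref{thm:main} fails for some evaluation and some abstract domain.
\end{proposition}
\begin{proof}
By~\eqref{ind} there are $a$ and $p$ with $s\ud\bigvee_n\bd a^np<\bd{a^*}p$. Let
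$u(\ta)=a$. All atoms are globally complete both in $A_{tr}$ and in the domain
$\Test(K)$ with $\alpha=\gamma=\mathrm{id}$. In the latter, (transfer) and
(limit) derive $\tri p{\ta^*}s$, which is not valid. In $A_{tr}$, the triple
$\tri p{\ta^*}{\bd{a^*}p}$ is valid, whereas by~\eqref{circ} every derivable
triple $\tri p{\ta^*}q$ has $q\le s$. \qed
\end{proof}

\begin{example}[A CTC bdKAT that violates the star law]
Let $X=\Nat\cup\{\infty\}$. Consider the sequences $a=(a_k)_{k\in\Nat}$ of
relations on $X$ such that no $a_k$ meets $\{\infty\}\times\Nat$, and any two of
the $a_k$ agree outside $\Nat\times\{\infty\}$. A path that reaches $\infty$
stays there, so these sequences are closed under componentwise union,
composition and reflexive-transitive closure. Identify two sequences if they
agree for all but finitely many $k$, and call the quotient $K$. Each axiom of
Kleene algebra is an equation or an implication between two equations, so it
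passes from relations to $K$. As tests take the constant sequences of
subidentities, identified with the subsets of $X$. Then $K$ is a CTC KAT.

Write $a_k[p]$ for the image of $p\subseteq X$ under $a_k$, and put
\[
 \bd ap\ud\{y\in X\mid y\in a_k[p]\text{ for infinitely many }k\}.
\]
The sets $a_k[p]$ differ at most in the point $\infty$. Hence $\bd ap\subseteq q$
iff $a_k[p]\subseteq q$ for all but finitely many $k$, which is (bd1). For
(bd2), note that $S=a_k[p]\cap\Nat$ and $T=b_k[\{\infty\}]$ do not depend on
$k$. The set $(a_kb_k)[p]$ is $b_k[S]\cup T$ if $\infty\in a_k[p]$, and $b_k[S]$
otherwise. So both $\bd{ab}p$ and $\bd b(\bd ap)$ equal $(\bd bS)\cup T$ if
$\infty\in\bd ap$, and $\bd bS$ otherwise.

Finally let $a_k=\{(n,n+1)\mid n\in\Nat\}\cup\{(k,\infty)\}$. Since
$\infty\in a_k[\{n\}]$ only for $k=n$, we have $\bd a\{n\}=\{n+1\}$, and so
$\bigvee_n\bd a^n\{0\}=\Nat$. However, $a_k^*[\{0\}]=X$ for every $k$, so
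$\bd{a^*}\{0\}=X$. \qed
\end{example}

\section{Conclusion}

A local completeness triple is a Hoare triple between enclosures. This reading
gives a single proof of soundness, and of completeness for globally complete
atoms, in $*$-continuous TopKATs and in CTC bdKATs with the star law. The law is
necessary for (limit) and for completeness, while the finitary rules are sound
without it. We leave open whether enclosures also shorten the proofs for the
extensions of LCL by domain refinement of Ascari, Bruni and Gori~\cite{ABG23},
where the abstract domain changes within a derivation.

\end{document}
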